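\documentclass[a4paper,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ex}{\mathsf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Pe}{P_{\mathrm{e}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Counting the Feedback, One Reliable Bit Takes $1.5727\ldots$
Photons over Two Ideal Poisson Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bit is to be sent over a continuous-time Poisson channel whose
feedback link is a second Poisson channel, and the photons on both
links are counted. We assume that the links have either no dark
current or no peak-power constraint. We show that, as the probability
of error vanishes, the least expected total is $1.5727\ldots$ photons,
and that a three-way handshake approaches it. For four or more
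equiprobable messages the total is $2.1454\ldots$ photons, whatever
their number. We also find the least cost for every number of
equiprobable messages, every pair of positive prices on the two links,
and every positive probability of error.
\end{abstract}

\section{Introduction}

In the Poisson model of an optical link, a sender chooses a
nonnegative waveform, and a detector registers counts at a rate equal
to this waveform plus a constant \emph{dark current}. The link is
\emph{ideal} if the dark current is zero. The integral of the waveform
is its energy, measured in photons. A waveform of energy~$a$ causes no
count with probability $e^{-a}$, so no finite energy conveys a bit
reliably over a one-way link. Asoodeh, Lapidoth, and Wang~\cite{ALW}
showed that, on an ideal link with free noiseless feedback, the least
expected energy is $1/2$. Their transmitter is silent for one value of
the bit. For the other it shines until it is told that a count has
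occurred.

We ask what happens when the telling must also be done with light, and
must be paid for. The receiver's ``stop'' can then be missed like any
other signal. To make it nearly sure to be heard takes unbounded
energy, unless it is acknowledged in turn, and the same goes for that
acknowledgment.

Call the transmitter Terminal~1 and the receiver Terminal~2.
Throughout, $\{i,j\}=\{1,2\}$. Terminal~$i$ feeds Link~$i$ with an
input $X_i(t)\ge0$. The resulting counting process $Y_i$ is observed
by Terminal~$j$ only. The transmitter holds a message $D$ that is
uniform on $\{0,1\}$. Both terminals may use a random object $U$ that
is independent of~$D$.

A \emph{scheme} consists of a duration $T$, measurable rules
\begin{align*}
 X_1(t)&=x_1\bigl(t,D,U,(Y_2(s))_{s<t}\bigr),\\
 X_2(t)&=x_2\bigl(t,U,(Y_1(s))_{s<t}\bigr),
\end{align*}
and a decoder that guesses $D$ from $U$ and $(Y_1(s))_{s\le T}$. The
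processes $Y_1$ and $Y_2$ have no common jumps, and $Y_i$ has
intensity $X_i(t)+\lambda_i$ with respect to the history generated by
$D$, $U$, $Y_1$, and $Y_2$~\cite{Bremaud}. Here $\lambda_i\ge0$ is the
dark current of Link~$i$. A \emph{peak-power constraint}, if imposed,
bounds the inputs by a given positive constant.

A photon on Link~$i$ has a price $w_i>0$. The \emph{cost} of a scheme
is
\begin{equation}
 \Cost=w_1\En_1+w_2\En_2,\qquad
 \En_i=\Ex\biggl[\int_0^T X_i(t)\dd t\biggr].
\end{equation}
Let $\Cost(\epsilon)$ be the infimum of the cost over all schemes, of
any duration, whose probability of error $\Pe$ is at most~$\epsilon$.
The least cost of reliable transmission is
\begin{equation}
 \Cost_{\min}=\lim_{\epsilon\downarrow0}\Cost(\epsilon).
\end{equation}
With $w_1=w_2=1$ this is the total number of photons. Since $U$ allows
time-sharing, the values of $\Cost_{\min}$ for all prices determine
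the whole trade-off between forward and feedback energy.

\section{Main Result}

Define
\begin{equation}\label{eq:sigma}
 \sigma_i(y)=
 \begin{cases}
  0, & 0\le y\le w_i,\\
  y-w_i-w_i\ln(y/w_i), & y>w_i.
 \end{cases}
\end{equation}
Let $\gamma_i$ be the solution of
\begin{equation}\label{eq:gamma}
 \gamma_i'=w_i-\sigma_j(\gamma_i),\qquad \gamma_i(0)=0,
\end{equation}
and put
\begin{equation}\label{eq:ci}
 c_i=\inf_{b>0}\frac{w_i+\gamma_j(b)}{1-e^{-b}}.
\end{equation}

\begin{theorem}\label{thm:bit}
Assume that $\lambda_1=\lambda_2=0$ or that there is no peak-power
constraint. Then the least cost of sending one bit reliably is
\begin{equation}\label{eq:main}
 \Cost_{\min}=\min\Bigl\{\frac{c_1}{2},\;c_2-w_2\Bigr\}.
\end{equation}
For $w_1=w_2=1$ it equals $c/2=1.5727\ldots$, where $c=3.1454\ldots$
is the only solution in $(3,4)$ of
\begin{equation}\label{eq:c}
 \ln c=1+\int_0^{c-3}\frac{\mathrm{d}s}{2+s-e^{s}}.
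\end{equation}
\end{theorem}

The number $c_i$ is the cost of a handshake in which Terminal~$i$
calls, Terminal~$j$ answers, and Terminal~$i$ confirms. The two terms
in \eqref{eq:main} correspond to the two choices of the caller.
Whatever the prices, nothing is gained by acknowledging the
confirmation.

\section{Coding Scheme}\label{sec:scheme}

We begin with ideal links and no peak-power constraint.

\subsection{Bursts}

A \emph{burst} of Terminal~$i$, of size $a$ and depth $k\ge1$,
occupies a fixed time interval made of $n$ slots, each followed by a
gap. Terminal~$i$ emits energy $\delta=a/n$ in each slot until it is
\emph{cut off}, which happens when it registers a count during a gap.
If $k=1$, the gaps are silent. If $k>1$, then Terminal~$j$ replies in
a gap if, and only if, it registered a count in the preceding slot.
The reply is a prearranged burst of depth $k-1$, in whose own gaps
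Terminal~$i$ plays its part even after being cut off.

Terminal~$j$ is silent until it registers a count. It therefore need
not know whether the burst was launched, and a launched burst goes
unheard with probability exactly $e^{-a}$. The cost of a burst
includes that of all the replies.

To describe this cost, put $S_i^0=0$. For $k\ge1$ and $y\ge0$, let
$a\mapsto g_i^k(a;y)$ be the solution of
\begin{equation}\label{eq:gk}
 g'=w_i-S_j^{k-1}(g),\qquad g(0)=y,
\end{equation}
and let
\begin{equation}\label{eq:Sk}
 S_i^k(y)=\sup_{a\ge0}\bigl\{(1-e^{-a})y-g_i^k(a;0)\bigr\}.
\end{equation}
One should read $S_i^k(y)$ as the net saving that Terminal~$i$ can
make by trying to prevent an expense~$y$. By induction, $S_i^k$ is
convex, nondecreasing, $1$-Lipschitz, and zero at zero, and
\eqref{eq:gk} has a unique solution, which is nonnegative. The first
steps give
\begin{equation*}
 g_i^1(a;0)=w_ia,\quad S_i^1=\sigma_i,\quad g_i^2(a;0)=\gamma_i(a).
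\end{equation*}

\begin{lemma}\label{lem:burst}
Fix $k\ge1$ and $a,y\ge0$. Terminal~$i$ has $n$-slot bursts of
size~$a$ and depth~$k$ for which, as $n\to\infty$,
\begin{equation*}
 \textnormal{cost}+y\Pr[\textnormal{never cut off}]
 \le g_i^k(a;y)+o(1).
\end{equation*}
\end{lemma}

\begin{proof}
For $k=1$ the left side is $w_ia+y=g_i^1(a;y)$. For $k>1$ we choose
the replies from the last to the first. Let $z_\ell$ be the expected
remaining cost, including the charge~$y$, when $\ell$ slots remain and
Terminal~$i$ has not been cut off. Thus $z_0=y$. By the induction
hypothesis and \eqref{eq:Sk}, there is a reply of some size~$r$ and
cost~$G$ with $(1-e^{-r})z_\ell-G\ge S_j^{k-1}(z_\ell)-1/n$. With this
reply in the gap that precedes the last $\ell$ slots,
\begin{align*}
 z_{\ell+1}&=w_i\delta+e^{-\delta}z_\ell
   +(1-e^{-\delta})(G+e^{-r}z_\ell)\\
 &\le z_\ell+w_i\delta
   -(1-e^{-\delta})\bigl(S_j^{k-1}(z_\ell)-1/n\bigr).
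\end{align*}
The last expression is nondecreasing in $z_\ell$, so $z_n$ is at most
the value obtained by iterating with equality. That iteration is
Euler's method for \eqref{eq:gk}, up to $O(n^{-2})$ per step, and it
converges to $g_i^k(a;y)$.
\end{proof}

\subsection{The Handshake}

A \emph{handshake called by Terminal~$i$} is a burst of depth three in
which all the answers of Terminal~$j$ have the same size~$b$ and the
same cost~$G$. By Lemma~\ref{lem:burst} and \eqref{eq:ci}, for any
$\eta>0$ we can choose the answer so that
\begin{equation}\label{eq:chat}
 \hat c_i:=\frac{w_i+G}{1-e^{-b}}\le c_i+\eta.
\end{equation}
As long as the caller is active, a slot and its gap cost
$w_i\delta+(1-e^{-\delta})G$ and cut the caller off with probability
$(1-e^{-\delta})(1-e^{-b})$. For every $n$, the cost of the handshake
is at most the ratio of these two numbers. Fix $\delta$ so small that
the ratio is below $\hat c_i+\eta$, and let $n\to\infty$. With
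probability tending to one the caller is cut off, in which case both
terminals have registered a count.

\emph{The transmitter calls.} It calls a handshake if $D=1$ and stays
silent if $D=0$. The receiver guesses~$1$ when it has registered a
count and $0$ otherwise. The cost is at most $c_1/2+\eta$, and
$\Pe\to0$.

\emph{The receiver calls.} We reserve two copies of the time interval
of each answer, and the transmitter uses the copy indexed by~$D$. Any
count at the receiver thus reveals~$D$. The transmitter opens with one
unprompted answer. If the receiver does not hear it, the receiver
calls a handshake. Again $\Pe\to0$, and by \eqref{eq:chat} the cost is
at most
\begin{equation*}
 G+e^{-b}\hat c_2+\eta=\hat c_2-w_2+\eta\le c_2-w_2+2\eta.
\end{equation*}

These schemes have finitely many slots, each of bounded energy.
Rescaling time while keeping the slot energies does not affect their
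performance on ideal links, so by stretching time we can meet any
peak-power constraint. If there is dark current but no peak-power
constraint, we compress time instead. A dark count then occurs with
probability at most $(\lambda_1+\lambda_2)T$, while the emitted energy
is bounded independently of~$T$. The effect on $\Cost$ and $\Pe$ thus
vanishes as $T\downarrow0$. This proves the direct part of
\eqref{eq:main}.

\subsection{Equal Prices}

Let $w_1=w_2=1$ and drop the indices. The derivative of the ratio in
\eqref{eq:ci} has the sign of
\begin{equation}\label{eq:sign}
 e^b\gamma'(b)-\bigl(1+\gamma(b)+\gamma'(b)\bigr).
\end{equation}
For $b\le1$ we have $\gamma(b)=b$, and \eqref{eq:sign} is
$e^b-2-b<0$. For $b\ge1$ put $\ell=\ln\gamma(b)$. Then
$\gamma'=2+\ell-e^\ell\in(0,1]$, the bracket in \eqref{eq:sign} equals
$3+\ell$, and the derivative of $b+\ln\gamma'$ with respect to $\ell$
is $1/\gamma'$. Hence \eqref{eq:sign} has the sign of
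\begin{equation*}
 1+\int_0^{\ell}\frac{\mathrm{d}s}{2+s-e^s}-\ln(3+\ell).
\end{equation*}
This increases with $\ell$, is negative at $\ell=0$, and is positive
at $\ell=1$. The ratio is smallest at the zero, where it equals
$e^b\gamma'=3+\ell$. This gives \eqref{eq:c}.

The best answer has size $b\approx1.157$, so it is missed almost a
third of the time. The confirmations help, but only slightly: without
them $c$ would be replaced by
$\min_b(1+b)/(1-e^{-b})=3.1461\ldots$

\section{Converse}\label{sec:converse}

A general scheme need not consist of bursts. Both terminals may shine
at once, and the time of a count can carry any amount of information.
We shall nevertheless bound the remaining cost in terms of two
numbers: the energy that each terminal would still emit if it
registered no further count. The bound is expressed through bursts of
unlimited depth, so we first show that, for large sizes, these are no
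cheaper than the handshake.

\subsection{Depth Three Suffices}

Since $S_i^1\ge S_i^0$, induction and the comparison principle for
\eqref{eq:gk} show that $S_i^k$ is nondecreasing in $k$ and $g_i^k$ is
nonincreasing in~$k$. Let $S_i$ and $g_i$ be the limits. Like $S_i^k$,
the function $S_i$ is convex, nondecreasing, $1$-Lipschitz, and zero
at zero. Put
\begin{equation*}
 F_i(y)=y-S_i(y),\qquad f_i(a;y)=F_j\bigl(g_i(a;y)\bigr),
\end{equation*}
and write $g_i(a)$ and $f_i(a)$ when $y=0$. The function $F_i$ is
continuous, nonnegative, and nondecreasing. Exchanging the suprema
over $k$ and $a$ in \eqref{eq:Sk} gives
\begin{equation}\label{eq:F}
 F_i(y)=\inf_{a\ge0}\bigl\{g_i(a)+e^{-a}y\bigr\}.
\end{equation}
Dominated convergence in the integral form of \eqref{eq:gk} gives
$g_i'=w_i-S_j(g_i)$, or equivalently
\begin{equation}\label{eq:int}
 e^{a}g_i(a;y)=y+\int_0^a e^{s}\bigl(w_i+f_i(s;y)\bigr)\dd s.
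\end{equation}
The differential equation is scalar and autonomous. Hence $g_i(a;y)$
and $f_i(a;y)$ are nondecreasing in $y$ and monotone in~$a$. For $y=0$
they are nondecreasing in~$a$.

\begin{lemma}\label{lem:three}
As $a\to\infty$, $g_i(a)\to c_i$ and $f_i(a)\to c_i-w_i$.
\end{lemma}

\begin{proof}
Let $\bar c_i=\inf_{b>0}(w_i+g_j(b))/(1-e^{-b})$. Since
$g_j(b)\le\gamma_j(b)\le w_jb$,
\begin{equation}\label{eq:crude}
 \bar c_i\le c_i\le\frac{w_1+w_2}{1-e^{-1}}<2(w_1+w_2).
\end{equation}
By \eqref{eq:F}, $S_j(y)\le w_i$ if, and only if, $y\le\bar c_i$. As
$S_j$ is convex and zero at zero, $\bar c_i$ is the only solution of
$S_j(y)=w_i$. Therefore $g_i(\infty)=\bar c_i$ and
$f_i(\infty)=\bar c_i-w_i$. It remains to show that
$\bar c_i\ge c_i$.

The infimum in \eqref{eq:F} is attained in $[0,\infty]$. If it is
attained at $a\ne0$, then
\begin{equation}\label{eq:drop}
 f_i(a)=F_i(y)-w_i.
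\end{equation}
For finite $a$ this holds because $\psi(a)=g_i(a)+e^{-a}y$ satisfies
$\psi'=w_i+f_i-\psi$. For $a=\infty$ it follows from the limits just
found. We apply \eqref{eq:drop} three times, treating $\bar c_1$; the
case of $\bar c_2$ is symmetric.

Let $b$ attain $F_2(\bar c_1)=\bar c_1-w_1$. Then $b\ne0$, and by
\eqref{eq:crude} and \eqref{eq:drop},
\begin{equation*}
 f_2(b)=\bar c_1-w_1-w_2<w_1+w_2.
\end{equation*}
Fix a finite $s\le b$, and let $a$ attain $F_1(g_2(s))=f_2(s)$. If
$a\ne0$, then \eqref{eq:drop} gives $f_1(a)<w_2$. For every finite
$r\le a$ we then have $F_2(g_1(r))=f_1(r)<w_2$. Since $f_2\ge0$,
\eqref{eq:drop} shows that this last infimum is attained at zero, that
is, $S_2(g_1(r))=0$. Hence $g_1(r)=w_1r$ for these~$r$, and $a$ is
finite because $g_1$ is bounded.

Thus $g_1(a)=w_1a$, whether or not $a=0$, and
\begin{equation*}
 S_1(g_2(s))=(1-e^{-a})g_2(s)-w_1a\le\sigma_1(g_2(s)).
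\end{equation*}
Equality holds because $S_1\ge S_1^1=\sigma_1$. So $g_2$ solves
\eqref{eq:gamma} up to~$b$, and $g_2(b)=\gamma_2(b)$. By the choice of
$b$,
\begin{equation*}
 \bar c_1-w_1=\gamma_2(b)+e^{-b}\bar c_1,
\end{equation*}
read as a limit if $b=\infty$. This implies $\bar c_1\ge c_1$.
\end{proof}

\subsection{Interleaving Does Not Help}

The next lemma covers all the ways in which the terminals can overlap
their emissions between two counts. The number $K$ will be a penalty
for the receiver's registering nothing.

\begin{lemma}\label{lem:path}
Let $K\ge0$, $h_1(u)=w_1+f_1(u)$, and $h_2(v)=w_2+f_2(v;K)$. Along
every absolutely continuous path $(u,v)$ from $(0,0)$ to $(a,b)$ with
nondecreasing coordinates,
\begin{equation*}
 J:=e^{-a-b}\Bigl(K+\int e^{u+v}
   \bigl(h_1(u)\dd u+h_2(v)\dd v\bigr)\Bigr)
\end{equation*}
satisfies $J\ge f_2(b;K)$. If $K=0$, then also $J\ge f_1(a)$.
\end{lemma}

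\begin{proof}
The second claim is the first with the indices exchanged. Put
$y=g_2(b;K)$ and $\phi=F_1(y)=f_2(b;K)$. By \eqref{eq:int},
\begin{align*}
 G_1&:=\int_0^a e^uh_1(u)\dd u=e^ag_1(a),\\
 G_2&:=\int_0^b e^vh_2(v)\dd v=e^by-K.
\end{align*}

Suppose first that $g_2(\cdot\,;K)$ is nondecreasing. Let $p=e^u-1$
and $q=e^v-1$, with final values $P$ and $Q$. Then
\begin{equation*}
 e^{a+b}J=K+G_1+G_2+\int qh_1\dd p+\int ph_2\dd q.
\end{equation*}
All of $p,q,h_1,h_2$ are nondecreasing along the path. By Chebyshev's
integral inequality, the two integrals add up to at least
\begin{equation*}
 \frac{G_1}{P}\int q\dd p+\frac{G_2}{Q}\int p\dd q
 \ge\min\{QG_1,PG_2\},
\end{equation*}
where we used $\int q\dd p+\int p\dd q=PQ$. (If $PQ=0$, the minimum is
zero and is trivially a lower bound.) If the minimum is $QG_1$, then
\begin{equation*}
 J\ge g_1(a)+e^{-a}y\ge\phi
\end{equation*}
by \eqref{eq:F}. If it is $PG_2$, then by \eqref{eq:F} and $K\le y$,
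\begin{align*}
 J&\ge y-e^{-b}\bigl((1-e^{-a})K-g_1(a)\bigr)\\
  &\ge y-e^{-b}S_1(K)\ge y-S_1(y)=\phi.
\end{align*}

Suppose now that $g_2(\cdot\,;K)$ is nonincreasing, so that
$h_2>\phi$ on $[0,b]$. Since $\int e^{u+v}(\mathrm{d}u+\mathrm{d}v)
=e^{a+b}-1$,
\begin{multline*}
 e^{a+b}(J-\phi)=K-\phi+\int e^{u+v}(h_2-\phi)\dd v\\
 +\int e^{u+v}(h_1-\phi)\dd u.
\end{multline*}
Using $e^u\ge1$, we bound the terms on the first line of the right
side from below by $e^b(y-\phi)$. Choose $a'\in[0,a]$ with $h_1<\phi$
on $[0,a')$ and $h_1\ge\phi$ on $(a',a]$. Since $e^v\le e^b$, the last
integral is at least
\begin{equation*}
 e^b\int_0^{a'}e^u(h_1-\phi)\dd u
 =e^{a'+b}\bigl(g_1(a')-\phi\bigr)+e^b\phi.
\end{equation*}
The two bounds add up to
$e^{a'+b}\bigl(g_1(a')+e^{-a'}y-\phi\bigr)$, which is nonnegative by
\eqref{eq:F}.
\end{proof}

\subsection{The Cost of an Arbitrary Scheme}

We show that every scheme satisfies, for every $K\ge0$,
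\begin{equation}\label{eq:lagr}
 \Cost+K\Pe\ge\inf_{b\ge0}
 \Bigl\{\tfrac12f_2(b)+\tfrac12f_2(b;K)\Bigr\}.
\end{equation}
We may assume that $\Cost<\infty$, and we make three reductions.

First, the links may be taken to be ideal. Indeed, dark counts can be
simulated by putting two independent Poisson processes into $U$ and
letting the terminals add them to what they observe.

Second, we may assume that each terminal emits at most some fixed
energy~$L$, whatever it observes. To see this, make each terminal
switch off for good when it has emitted~$L$. The old and new schemes
can be coupled to agree unless the total energy $W$ emitted in the old
one reaches~$L$. So $\Pe$ grows by at most $\Pr[W\ge L]$ and $\En_i$
by at most $L\Pr[W\ge L]$. Both vanish as $L\to\infty$, because $W$ is
integrable.

Third, the left side of \eqref{eq:lagr} is an average over~$U$, so we
may assume that $U$ is constant.

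Now condition on $D=m$. The expected energy on a link equals the
expected number of counts on it. There are thus finitely many counts
almost surely, and we may compute the cost by charging $w_i$ for each
count on Link~$i$. We also charge $K$ if $Y_1(T)=0$.

Let $T_0=0$, and let $T_n$ be the time of the $n$-th count on the two
links together, with $T_n=\infty$ if there is none. Given the history
up to $T_n<\infty$, let $\xi_i(t)$, $t>T_n$, be the input that
Terminal~$i$ will use if it registers no further count. Put
\begin{equation*}
 u(t)=\int_t^T\xi_1(s)\dd s,\qquad v(t)=\int_t^T\xi_2(s)\dd s,
\end{equation*}
and $A_n=u(T_n)$, $B_n=v(T_n)$. Conditionally, there is no further
count with probability $e^{-A_n-B_n}$, and the next count is on
Link~$i$ at time~$t$ with density
\begin{equation}\label{eq:dens}
 \xi_i(t)\,e^{u(t)+v(t)-A_n-B_n}.
\end{equation}
A terminal does not observe the counts that it causes, so they do not
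change its plan. Consequently,
\begin{equation}\label{eq:key}
 \begin{aligned}
 A_{n+1}&=u(T_{n+1})&&\text{if the next count is on Link 1},\\
 B_{n+1}&=v(T_{n+1})&&\text{if it is on Link 2}.
 \end{aligned}
\end{equation}

Call stage $n$ \emph{open} if $T_n<\infty$ and none of the first $n$
counts is on Link~1. Define
\begin{equation*}
 \Psi_n=
 \begin{cases}
  f_2(B_n;K), & \text{if stage $n$ is open},\\
  0, & \text{if } T_n=\infty,\\
  \max\{f_1(A_n),f_2(B_n)\}, & \text{otherwise}.
 \end{cases}
\end{equation*}
Let the charge $R_{n+1}$ be $w_i$ if count $n+1$ is on Link~$i$, be
$K$ if stage $n$ is open and $T_{n+1}=\infty$, and be zero otherwise.

Suppose that $T_n<\infty$. By \eqref{eq:dens} and \eqref{eq:key}, the
conditional expectation of $R_{n+1}+\Psi_{n+1}$ is at least the
quantity $J$ of Lemma~\ref{lem:path} for the path $(u(t),v(t))$, run
backward in time. Here the penalty is $K$ if stage $n$ is open and
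zero if it is not. In both cases the lemma gives $J\ge\Psi_n$. Hence
\begin{equation*}
 \Ex[R_{n+1}+\Psi_{n+1}\mid D=m]\ge\Ex[\Psi_n\mid D=m].
\end{equation*}
The $\Psi_n$ are uniformly bounded, because $A_n,B_n\le L$, and they
are eventually zero. Summing over $n$, we find that the conditional
cost $\Cost_m$ given $D=m$ satisfies
\begin{equation}\label{eq:cond}
 \Cost_m+K\Pr[Y_1(T)=0\mid D=m]\ge f_2(B_0;K).
\end{equation}

The number $B_0$ is the energy that the receiver emits when it never
registers a count, so it does not depend on~$m$. Let $m_0$ be the
receiver's guess in that event. For $m\ne m_0$ the event
$Y_1(T)=0$ is an error. Applying \eqref{eq:cond} with penalty $K$ to
$m\ne m_0$ and with penalty zero to $m_0$, and averaging, we obtain
\eqref{eq:lagr}.

Finally, take $K=e^{3\theta}$ with $\theta>0$. If $b\ge\theta$, then
\begin{equation}\label{eq:large}
 f_2(b;K)\ge f_2(b)\ge f_2(\theta).
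\end{equation}
If $b<\theta$, then $g_2(b;K)\ge e^{2\theta}$ by \eqref{eq:int}.
Splitting the infimum in \eqref{eq:F} at $a=\theta$ then gives
\begin{equation}\label{eq:small}
 f_2(b;K)\ge F_1(e^{2\theta})\ge\min\{g_1(\theta),e^{\theta}\}.
\end{equation}
Letting $\Pe\to0$ in \eqref{eq:lagr}, we conclude that
\begin{equation*}
 \Cost_{\min}\ge
 \min\bigl\{f_2(\theta),\tfrac12g_1(\theta),\tfrac12e^\theta\bigr\}.
\end{equation*}
By Lemma~\ref{lem:three}, the right side tends to
$\min\{c_2-w_2,\,c_1/2\}$ as $\theta\to\infty$. This completes the
proof of Theorem~\ref{thm:bit}.

\section{Sending One of $M$ Messages}

Now let $D$ be uniform on $\{0,\ldots,M-1\}$, where $M\ge2$.

\begin{theorem}\label{thm:M}
Assume that $\lambda_1=\lambda_2=0$ or that there is no peak-power
constraint. Then
\begin{equation}\label{eq:M}
 \Cost_{\min}=\min\Bigl\{\frac{M-1}{M}\,c_1,\;c_2-w_2\Bigr\}.
\end{equation}
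Moreover, for every $\epsilon>0$,
\begin{equation}\label{eq:eps}
 \Cost(\epsilon)=\sup_{K\ge0}\{V(K)-K\epsilon\},
\end{equation}
where, with $f_2$ as in Section~\ref{sec:converse},
\begin{equation*}
 V(K)=\inf_{b\ge0}
 \Bigl\{\frac1Mf_2(b)+\frac{M-1}{M}f_2(b;K)\Bigr\}.
\end{equation*}
\end{theorem}

At unit prices the first term in \eqref{eq:M} is the smaller one
exactly when $M<c$. Two messages thus take $1.5727\ldots$ photons and
three take $2.0969\ldots$, with the transmitter calling. Every $M\ge4$
takes $c-1=2.1454\ldots$ photons, with the receiver calling.

\begin{proof}
The derivation of \eqref{eq:cond} did not use $M=2$. Averaging it over
the messages as before gives
\begin{equation}\label{eq:lagrM}
 \Cost+K\Pe\ge V(K).
\end{equation}
With \eqref{eq:large}, \eqref{eq:small}, and Lemma~\ref{lem:three},
this yields the converse part of \eqref{eq:M}. For the direct part we
use the two schemes of Section~\ref{sec:scheme}. When the transmitter
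calls, each nonzero message has its own time interval for the
handshake. When the receiver calls, each answer has $M$ copies of its
interval.

We next show that \eqref{eq:lagrM} is tight for every $K$, now
allowing any depth~$k$. Fix $b$ and sizes $a_0,\ldots,a_{M-1}$. Put
$y_0=0$ and $y_m=K$ for $m\ne0$. To send~$m$, the transmitter opens
with a burst of size~$a_m$, in an interval reserved for~$m$. If the
receiver hears nothing, it launches a burst of size~$b$ with $n$
slots. Each of its gaps is split into $M$ parts. In part~$m$ the
transmitter, if it holds~$m$, uses the reply that
Lemma~\ref{lem:burst} provides for the charge $y=y_m$. The receiver's
slots have energy $b/n$ whatever the charge, so it need not know~$m$.
It reads $m$ from the time of any count, and guesses~$0$ if there is
none.

An error occurs exactly when $m\ne0$, the opening burst is unheard,
and the receiver is never cut off. By Lemma~\ref{lem:burst}, the
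conditional value of $\Cost+K\Pe$ given $D=m$ can therefore be made at
most
\begin{equation*}
 g_1^k(a_m;0)+e^{-a_m}g_2^k(b;y_m)+o(1).
\end{equation*}
Letting $k\to\infty$ and optimizing $a_m$ gives $f_2(b;y_m)$, by
\eqref{eq:F}. Dark current or a peak-power constraint is handled by
rescaling time. So $V(K)$ is the infimum of $\Cost+K\Pe$ over all
schemes.

By time-sharing, $\Cost(\cdot)$ is convex. It is also nonincreasing,
and finite at positive arguments. At each $\epsilon>0$ it thus has a
supporting line of some slope $-K\le0$, and for this $K$ we have
$V(K)=\Cost(\epsilon)+K\epsilon$. Together with \eqref{eq:lagrM}, this
proves \eqref{eq:eps}.
\end{proof}

\section{Discussion}

With free noiseless feedback, $M$ messages take $(M-1)/M$
photons~\cite{ALW}. This is the limit of \eqref{eq:M} for $w_1=1$ and
$w_2\downarrow0$, because the bounds
$w_j(1-e^{-b})\le\gamma_j(b)\le w_jb$ give $c_1\to1$ and
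$c_2-w_2\ge1$. At equal prices, paying for the feedback multiplies the
cost of a bit by $c=3.1454\ldots$ We have taken from \cite{ALW} the
silent message, the use of position to name the others, the
compression of time against dark current, and the identification of
energy with expected counts.

On the wideband Gaussian channel, noiseless feedback also allows
reliable transmission with finite expected energy~\cite{PPV}. For an
active noisy Gaussian feedback link, Kim, Lapidoth, and
Weissman~\cite{KLW} give upper and lower bounds on the error exponent
of one bit. Sahai~\cite{Sahai} studies delay exponents of erasure
channels when the feedback is unreliable and costly. Mirghaderi and
Goldsmith~\cite{MG} charge for the energy on both links, as we do, and
optimize within a family of retransmission schemes. The minima found
here are over all schemes.

The endless chain of acknowledgments is familiar from the problem of
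the two generals~\cite{Gray}, and the three-way handshake from network
protocols~\cite{Tomlinson}. The closest work in that literature seems
to be that of Chu and Halpern~\cite{CH}, who compare the expected
costs of particular sender-driven and receiver-driven protocols on
lossy packet links. One of their impossibility proofs asks whether a
process that hears nothing ever stops sending; our $A_n$ and $B_n$
turn that question into a quantity. The first case of
Lemma~\ref{lem:path} is in the spirit of the scheduling rule that a
job which improves as it is processed should not be
interrupted~\cite{Gittins}.

Our lower bounds also hold when dark current and a peak-power
constraint are present together. Time can then no longer be rescaled
freely, and we have not determined the least cost in that case.

\end{document}
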